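# The Value of Selected Samples: A Single-Crossing Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does a larger presample help an evaluator who sees only the $n$ highest of $k$ conditionally i.i.d. draws? Di Tillio, Ottaviani, and Sørensen answered this question for densities with monotone likelihood ratios and monotone decision problems with finitely many actions. The evaluator weakly gains from a larger $k$ if the reverse hazard rate is log-supermodular, and weakly loses if it is log-submodular and supports are unbounded above. This note gives a shorter proof. Each coordinate of the worse sample is obtained from the better sample through one equation, linear in the reverse hazard rate, whose coefficient changes sign once. A single integral inequality then yields both halves of the theorem, with no induction, differentiation, or theory of multivariate accuracy.

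*Keywords:* Sample selection; Comparison of experiments; Order statistics; Single crossing

*JEL codes:* C44, D81, D83

## 1 Introduction

An evaluator must act on $n$ observations, knowing that they are the highest in a larger presample. Would she rather have the presample be large or small? The main result of Di Tillio, Ottaviani, and Sørensen (2018, Theorem 2), henceforth DOS, ties the answer to the reverse hazard rate $f/F$. Given monotone likelihood ratios and a monotone decision problem with finitely many actions, a larger presample is weakly better when this rate is log-supermodular. It is weakly worse when the rate is log-submodular and supports are unbounded above.

The difficulty is that selected observations are dependent even given the state. DOS handle the dependence by matching conditional quantiles one coordinate at a time. At each step of an induction they differentiate a ratio of conditional distribution functions and evaluate its limit at a boundary. A separate proposition turns the resulting order, conditional accuracy, into a payoff comparison.

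This note reaches the same conclusion from two observations:

- **Rescaling.** On the scale $-\log F$, the gaps between selected observations are independent exponentials. Changing the presample size multiplies each gap by a constant.
- **Single crossing.** These constants lie on the same side of one. Hence the equation for any coordinate of the rescaled sample balances the reverse hazard on the left of a point against the reverse hazard on its right. The hypothesis of the theorem says which side gains weight as the state rises.

It follows that the worse sample $X$ can be generated from the better sample $Y$ by a map $\xi_\theta$ that *decreases* in the state $\theta$.

To see why this is enough, take two states $\theta<\theta'$, positive densities, and an optimal test for $X$, which accepts the high state on an upper set. An evaluator holding $Y$ can apply that test to $\xi_\theta(Y)$. In the low state this vector is distributed as $X$, so false positives are unchanged. In the high state it lies above $\xi_{\theta'}(Y)$, which is distributed as $X$, so false negatives can only fall. A classical lemma extends this reasoning to many states and actions.

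**Related Literature.** The theorem is due to DOS, and my map $\xi_\theta$ is the inverse of their conditional quantile map. Statement numbers and detailed comparisons refer to their July 2018 text. The journal version (Di Tillio, Ottaviani, and Sørensen, 2021) develops multivariate accuracy for interval dominance ordered preferences. Section 4.2 covers these preferences when the action set is finite.

The closest later work is Di Tillio, Ottaviani, and Sørensen (2026, Theorem 6). That result also compares blocks of order statistics that do not start at the top, which I do not treat. Its proof starts from a scalar comparison and proceeds recursively through truncated distributions. The contribution here is to remove the recursion: every coordinate is compared directly, by the same inequality.

The tools are old. The exponential representation is Rényi's (1953), and it is standard in comparisons of order statistics such as Khaledi and Kochar (2000). The single-crossing inequality is the simplest case of variation diminishing (Karlin, 1968; Athey, 2002). The step from a state-monotone coupling to payoffs originates with Lehmann (1988). Lemma 2 is the pointwise form of that step used by Quah and Strulovici (2009), and Kim (2023) studies related state-dependent garblings. I include proofs of these ingredients in the form needed.

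## 2 Statistical Setup

The state $\theta$ belongs to $\Theta\subseteq\mathbb R$ and has prior $\lambda$. The actions are $a_1<\dots<a_L$, and each payoff $u(\cdot,a)$ is $\lambda$-integrable. The decision problem is *monotone*: there are thresholds $\theta_1\le\dots\le\theta_{L-1}$ such that

$$
u(\theta,a_{\ell+1})-u(\theta,a_\ell)\quad\text{is }\le 0\text{ for }\theta\le\theta_\ell\quad\text{and}\quad\ge0\text{ for }\theta>\theta_\ell .
$$

Throughout, "increasing" and "decreasing" are meant weakly, and vectors are ordered coordinatewise.

**Selected Experiments.** In state $\theta$, draws are i.i.d. with distribution function $F_\theta$ and density $f_\theta$. The density is jointly measurable and has the monotone likelihood ratio (MLR) property:

$$
f_\theta(s)f_{\theta'}(s')\ \ge\ f_\theta(s')f_{\theta'}(s)\qquad(\theta<\theta',\ s<s'). \tag{1}
$$

Integration gives the same inequality with $F$ in place of $f$, and letting $s'\to\infty$ then gives $F_\theta\ge F_{\theta'}$.

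The evaluator sees the $n$ highest of $k\ge n$ draws, $X_1\ge\dots\ge X_n$. With $n$ fixed, let $V(k)$ be her optimal expected payoff.

**Monotone Strategies.** Under MLR, the evaluator has an optimal strategy that is increasing on a set of samples of probability one. This standard fact (Karlin and Rubin, 1956; Quah and Strulovici, 2009) is also the starting point of DOS. Appendix B proves it, allowing for payoff ties and vanishing densities.

**Reverse Hazards.** Write $R_\theta=-\log F_\theta$ and $r_\theta=f_\theta/F_\theta$. Wherever $F_\theta(s)>0$,

$$
R_\theta(s)=\int_s^\infty r_\theta(t)\,dt .
$$

Let $S_\theta$ be the set on which both $f_\theta$ and $F_\theta$ are positive. It may vary with the state and need not be an interval.

## 3 Welfare Comparison of Presample Sizes

The following is Theorem 2 of DOS. The hazard condition is imposed only where both rates are positive.

**Theorem 1.** *Fix a sample size $n\ge1$, a family of densities satisfying (1), and a monotone decision problem with finitely many actions.*

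*(a) If $r_{\theta'}/r_\theta$ is increasing on $S_\theta\cap S_{\theta'}$ for all $\theta<\theta'$, then $V(k)$ is increasing in $k\ge n$.*

*(b) If $r_{\theta'}/r_\theta$ is decreasing on $S_\theta\cap S_{\theta'}$ for all $\theta<\theta'$, and every $S_\theta$ is unbounded above, then $V(k)$ is decreasing in $k\ge n$.*

In a location family, the ratio conditions in (a) and (b) hold when the reverse hazard rate of the noise is logconcave and logconvex, respectively. This gives Corollary 1 of DOS.

To treat both cases together, let $X$ have presample size $k$ and $Y$ have presample size $m$, with

$$
m>k\ \text{ in case (a)},\qquad m<k\ \text{ in case (b)}.
$$

The claim is then $V(m)\ge V(k)$.

### 3.1 Rescaling the Sample

The numbers

$$
c_j=\frac{m-j+1}{k-j+1}\qquad(j=1,\dots,n)
$$

all exceed one in case (a), and all lie between zero and one in case (b). Given $y_1\ge\dots\ge y_n$, put $y_0=+\infty$, so that $R_\theta(y_0)=0$. Define $\xi_\theta(y)=(x_1,\dots,x_n)$ by taking $x_i$ to be the largest solution of

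$$
R_\theta(x_i)=\sum_{j\le i}c_j\,\big[R_\theta(y_j)-R_\theta(y_{j-1})\big]. \tag{2}
$$

This solution exists whenever the right side is positive and finite. Let $\Theta(y)$ be the set of states in which $\xi_\theta(y)$ exists and all coordinates of $y$ and $\xi_\theta(y)$ lie in $S_\theta$. If densities are everywhere positive, then $\Theta(y)=\Theta$.

**Lemma 1.** *In both cases of Theorem 1:*

*(i) In state $\theta$, the vector $\xi_\theta(Y)$ is distributed as $X$, and $\theta\in\Theta(Y)$ with probability one.*

*(ii) For every $y$, the vector $\xi_\theta(y)$ is decreasing in $\theta\in\Theta(y)$.*

For intuition, let $w$ be the step function

$$
w=c_j\ \text{ on }(y_j,y_{j-1}]\ \text{ for } j\le i,\qquad w=0\ \text{ on }(-\infty,y_i]. \tag{3}
$$

The right side of (2) is $\int w\,r_\theta$. In case (a), equation (2) therefore reads

$$
\int_{x_i}^{y_i}r_\theta=\int_{y_i}^{\infty}(w-1)\,r_\theta ,
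$$

with both integrands nonnegative. A higher state tilts $r_\theta$ toward higher values, which favors the right side. To restore the balance, $x_i$ must fall. No other coordinate of $x$ appears in the equation, so no induction is needed.

### 3.2 From Samples to Payoffs

An increasing strategy applied to $\xi_\theta(y)$ prescribes an action that falls with the state. Such a prescription is never worth having.

**Lemma 2.** *In a monotone decision problem, let $\alpha$ be a decreasing map from a set $T\subseteq\Theta$ to the actions. Then some action $b$ satisfies $u(\theta,b)\ge u(\theta,\alpha(\theta))$ for all $\theta\in T$.*

For each $y$, then, the evaluator has one action that does as well in every possible state as the action she would have taken on seeing $\xi_\theta(y)$. Averaging over $y$ gives Theorem 1.

## 4 Extensions

### 4.1 Conditional Accuracy

DOS also show that $Y$ is *conditionally more accurate* than $X$. This means that the map $\zeta_\theta$, which matches the successive conditional quantiles of $X$ to those of $Y$, increases in $\theta$. The proof of Theorem 1 does not need this property, but the same inequality delivers it. I assume interval supports here, so that conditional quantiles are unique.

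**Proposition 1.** *In either case of Theorem 1, suppose every $S_\theta$ is an open interval. If $\theta<\theta'$ and all coordinates of $x$ lie in $S_\theta\cap S_{\theta'}$, then $\zeta_\theta(x)\le\zeta_{\theta'}(x)$.*

For payoffs, it is easier to work with $\xi_\theta$. The 2018 proof of DOS's Proposition 1 takes the image of an upper set under $\zeta_\theta$ to be an upper set, and this can fail. With $n=k=2$ and $m=3$, equation (2) gives

$$
R_\theta(x_2)=2R_\theta(y_2)-\tfrac12R_\theta(y_1).
$$

Raising $y_1$ lowers $x_2$, so the image of $\{x:x_2\ge t\}$ is not an upper set. The present proof never needs $\xi_\theta(y)$ to be monotone in $y$.

### 4.2 Interval Dominance

Write $[a,c]$ for the set of actions between $a$ and $c$. The interval dominance order of Quah and Strulovici (2009) implies the following property:

$$
\text{if }c\text{ is a best action in }[a,c]\text{ in some state, it remains so in every higher state.} \tag{4}
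$$

Payoffs enter the proof of Theorem 1, including Appendix B, only through Lemma 2. That lemma also holds under (4).

**Proposition 2.** *With finitely many actions, Lemma 2 and Theorem 1 remain true if the monotonicity assumption on payoffs is replaced by (4).*

## 5 Conclusion

Changing the presample size rescales the gaps between selected observations, measured in cumulative reverse hazard. The proof uses only that all gaps are stretched or all are compressed. This produces a single sign change, and the hazard condition determines its effect. The dependence among selected observations needs no further analysis.

## A Proofs

**Proof of Lemma 1.** *Part (i).* The function $R_\theta$ reverses order and turns a draw from $F_\theta$ into a standard exponential. Thus $R_\theta(Y_1),\dots,R_\theta(Y_n)$ are the $n$ smallest of $m$ independent standard exponentials. By lack of memory, the gaps $R_\theta(Y_j)-R_\theta(Y_{j-1})$ are independent exponentials with rates $m-j+1$.

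Multiplying the $j$th gap by $c_j$ changes its rate to $k-j+1$. The right sides of (2) therefore have the joint distribution of $R_\theta(X_1),\dots,R_\theta(X_n)$. Almost surely, a draw from $F_\theta$ lies in $S_\theta$ and is the largest point with its value of $R_\theta$. Both claims follow.

*Part (ii).* Fix $\theta<\theta'$ in $\Theta(y)$, and let $\rho=r_\theta/r_{\theta'}$ on $S_{\theta'}$. This is well defined because $F_\theta\ge F_{\theta'}$. By hypothesis, $\rho$ is decreasing in case (a) and increasing in case (b).[^1]

Fix $i$, and let $x$ and $x'$ be the $i$th coordinates of $\xi_\theta(y)$ and $\xi_{\theta'}(y)$. With $w$ as in (3), put

$$
K=w-\mathbf 1_{(x',\infty)} .
$$

This function is bounded and vanishes to the left of $\min\{y_i,x'\}\in S_{\theta'}$. By (2),

$$
\int K\,r_{\theta'}=0,\qquad \int K\,r_\theta=R_\theta(x)-R_\theta(x').
$$

Moreover, $K$ changes sign at most once, at a point $p\in S_{\theta'}$:

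- In case (a), $w\ge1$ to the right of $y_i$ and $w=0$ to its left. So $K\le0$ to the left of $p=y_i$, and $K\ge0$ to its right.
- In case (b), $0\le w\le1$ everywhere. So $K\ge0$ to the left of $p=x'$, and $K\le0$ to its right.

In both cases $K\cdot(\rho-\rho(p))\le0$ on $S_{\theta'}$. Therefore

$$
R_\theta(x)-R_\theta(x')=\int_{S_{\theta'}}K\,\big(\rho-\rho(p)\big)\,r_{\theta'}\ \le\ 0. \tag{5}
$$

Since $R_\theta$ is decreasing and $x$ is the largest point with its value of $R_\theta$, it follows that $x'\le x$. ∎

[^1]: Zeros of the densities cause no trouble. If $s\in S_{\theta'}$, $s'>s$, and $f_\theta(s')>0$, then (1) forces $f_\theta(s)>0$ and $f_{\theta'}(s')>0$. The first conclusion shows that once $\rho$ hits zero, $f_\theta$ vanishes at all higher points. Hence $\rho$ is decreasing on all of $S_{\theta'}$ in case (a). In case (b), unboundedness of $S_\theta$ rules out zeros of $\rho$, so $\rho$ is increasing on all of $S_{\theta'}$. The second conclusion shows that, to the right of any point of $S_{\theta'}$, the rate $r_\theta$ vanishes off $S_{\theta'}$. This justifies the domain of integration in (5).

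**Proof of Lemma 2.** Assume $T$ is nonempty and set $\theta_0=-\infty$. Let $\ell$ be the largest index such that $\alpha(\theta^*)\ge a_\ell$ for some $\theta^*\in T$ with $\theta^*>\theta_{\ell-1}$. The index $1$ qualifies, so $\ell$ exists. Take $b=a_\ell$ and any $\theta\in T$.

If $\alpha(\theta)>b$, maximality of $\ell$ gives $\theta\le\theta_\ell$. Each step up from $b$ then weakly lowers the payoff in state $\theta$.

If $\alpha(\theta)<b$, then $\theta>\theta^*>\theta_{\ell-1}$ because $\alpha$ is decreasing. Each step up toward $b$ then weakly raises the payoff in state $\theta$. ∎

**Proof of Theorem 1.** Let $\delta$ be an optimal strategy for $X$ that is increasing on a set $D$ of probability one. By Lemma 1(ii), for each $y$ the action $\delta(\xi_\theta(y))$ is decreasing in $\theta$ on

$$
T(y)=\{\theta\in\Theta(y):\xi_\theta(y)\in D\}.
$$

By Lemma 2, a single action does at least as well in every state of $T(y)$. By Lemma 1(i), the true state lies in $T(Y)$ almost surely. Hence

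$$
V(m)=E\Big[\max_a E\big[u(\theta,a)\mid Y\big]\Big]\ \ge\ E\big[u\big(\theta,\delta(\xi_\theta(Y))\big)\big]=E\big[u(\theta,\delta(X))\big]=V(k),
$$

where the middle equality is Lemma 1(i) again. ∎

**Proof of Proposition 1.** Given the earlier coordinates, $X_j$ has distribution function $[F_\theta(x_j)/F_\theta(x_{j-1})]^{k-j+1}$, with $x_0=+\infty$. The same holds for $Y_j$ with $m$ in place of $k$. Taking logarithms shows that $\zeta_\theta$ is the map (2) with $1/c_j$ in place of $c_j$.

Repeat the proof of Lemma 1(ii) with these weights. The two sign patterns of $K$ trade places while $\rho$ is unchanged, so (5) is reversed. The $i$th coordinates $z$ and $z'$ of $\zeta_\theta(x)$ and $\zeta_{\theta'}(x)$ thus satisfy $R_\theta(z)\ge R_\theta(z')$. As $R_\theta$ is decreasing, and strictly so near $z\in S_\theta$, it follows that $z\le z'$. ∎

**Proof of Proposition 2.** Only Lemma 2 needs a new proof. Call an action $b$ *good* if, in every state $\theta\in T$ with $\alpha(\theta)\le b$, it is a best action in $[\alpha(\theta),b]$. The action $a_1$ is good. Let $b$ be the largest good action.

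Suppose $u(\theta,\alpha(\theta))>u(\theta,b)$ for some $\theta\in T$. Then $\alpha(\theta)>b$. Let $c$ be a best action in $[b,\alpha(\theta)]$ in state $\theta$, so that $c>b$.

Any $\theta'\in T$ with $\alpha(\theta')<c$ exceeds $\theta$. By (4), $c$ is best in $[b,c]$ in state $\theta'$. Since $b$ is good, $c$ is also best in $[\alpha(\theta'),c]$ in that state. Thus $c$ is good, contradicting the choice of $b$. ∎

## B Monotone Optimal Strategies

This appendix proves the standard fact quoted in Section 2, using only MLR and Lemma 2. The central step follows Quah and Strulovici (2009). The tie-breaking rule is needed only when densities vanish.

On ordered vectors, the density of $X$ is

$$
g_\theta(x)=\frac{k!}{(k-n)!}\,F_\theta(x_n)^{k-n}\prod_i f_\theta(x_i).
$$

Each factor satisfies (1), so

$$
g_\theta(x)\,g_{\theta'}(x')\ge g_\theta(x')\,g_{\theta'}(x)\qquad(\theta<\theta',\ x\le x'). \tag{6}
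$$

Let $U(a,x)=\int u(\theta,a)g_\theta(x)\,d\lambda$. Let $D$ be the set of samples at which the marginal density is positive and finite and these integrals converge absolutely. It has probability one.

For $x\in D$, put $P_x=\{\theta:g_\theta(x)>0\}$, and let $H_x$ be the set of states strictly above all of $P_x$. For $x\le x'$ in $D$, inequality (6) gives

$$
P_{x'}\setminus P_x\subseteq H_x,\qquad H_{x'}\subseteq H_x. \tag{7}
$$

Indeed, if $\theta\in P_{x'}$ lies below some $\theta'\in P_x$, then (6) puts both states in $P_x\cap P_{x'}$. Both inclusions follow from this.

**Choice of Strategy.** Call $c$ *eligible* at $x$ if it maximizes $U(\cdot,x)$ and satisfies $u(t,c)\ge u(t,a)$ for all $a<c$ and $t\in H_x$.

The smallest maximizer $c$ is eligible. To see this, fix $a<c$ and $t\in H_x$. Apply Lemma 2, with the actions above $c$ removed, to the map equal to $c$ on $P_x$ and to $a$ at $t$. The resulting action $b\le c$ maximizes $U(\cdot,x)$, so $b=c$. Hence $u(t,c)\ge u(t,a)$.

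Let $\delta(x)$ be the largest eligible action.

**Monotonicity.** Take $x\le x'$ in $D$, put $c=\delta(x)$, and fix $a<c$. Write $d(\theta)=u(\theta,c)-u(\theta,a)$. By (6), the ratio $q(\theta)=g_\theta(x')/g_\theta(x)$ is increasing on $P_x$.

For $z\ge0$, apply Lemma 2 to the map on $P_x$ equal to $c$ where $q\le z$ and to $a$ where $q>z$. Some action does at least as well as this map in every state of $P_x$, and $c$ maximizes $U(\cdot,x)$. Therefore

$$
\int_{\{q>z\}}d(\theta)\,g_\theta(x)\,d\lambda\ge0 .
$$

Integrating over $z\ge0$ gives $\int_{P_x}d(\theta)g_\theta(x')\,d\lambda\ge0$. On $P_{x'}\setminus P_x$, eligibility and (7) give $d\ge0$. Thus $U(c,x')\ge U(a,x')$ for every $a<c$.

If $c$ maximizes $U(\cdot,x')$, it is eligible at $x'$ by (7). Otherwise every maximizer exceeds $c$. In either case $\delta(x')\ge\delta(x)$. Finally, $\delta$ is Lebesgue measurable because it is increasing on the measurable set $D$. ∎
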